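\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{mainformal}{Theorem~\ref{thm:main}}

\title{A Short Proof for Private Online Release of Adaptive Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns differentially private answers to $m$ linear queries that an analyst picks one at a time, in view of the earlier answers. Nikolov and Tang [arXiv 2026] recently proved that the error can be kept within poly-logarithmic factors of the $\gamma_2$ norm of the query matrix. Their proof maintains a changing family of orthogonal subspaces, and needs a new weighted form of the target charging technique to establish privacy.

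We give a short and elementary proof of their theorem, with a slightly better error bound. Our mechanism runs $O(\log m)$ independent copies of the Gaussian mechanism, and tracks the difference between each two consecutive copies with a perceptron. Privacy holds by post-processing, and accuracy follows from the perceptron inequality and a union bound. Like the original proof, ours starts from the online factorization algorithm of Nikolov, Tang, and Ullman [STOC 2026]. Everything that concerns privacy or adaptivity is proved here in full.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} limits how much the output of an analysis can depend on any one individual. A dataset $X$ is a finite sequence of points from a universe $\mathcal U$ of size $N$, and two datasets are neighbors if they differ by the insertion or deletion of a single point.

\begin{definition}[Differential privacy~\cite{DMNS06}]
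A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if the inequality
\[
\Pr[\mathcal M(X)\in S]\le e^{\eps}\Pr[\mathcal M(X')\in S]+\delta
\]
holds for all neighbors $X,X'$ and all events $S$.
\end{definition}

In online query release, the mechanism must answer each query before it sees the next. An \emph{oblivious} analyst commits to the queries in advance, while an \emph{adaptive} analyst may base each query on the answers so far. Adaptivity threatens accuracy, because the answers carry information about the noise, and later queries can be aimed at that noise. Nikolov and Tang~\cite{NT26} showed that, for linear queries, one can nevertheless come within poly-logarithmic factors of the best offline factorization mechanism. Our goal is to give a simpler proof of this theorem.

\subsection*{Linear Queries}

We identify a dataset with its histogram $h\in\R^N$, which lists how often each element of $\mathcal U$ occurs. Neighboring histograms satisfy $\|h-h'\|_1\le1$, and we use no other property of histograms.

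\begin{definition}[Linear Query and Query Matrix]
A linear query is a vector $q\in\R^N$, and its true answer is $\iprod{q}{h}$. The query matrix of $q_1,\ldots,q_m$ is the matrix $Q\in\R^{m\times N}$ with these rows.
\end{definition}

\subsection*{(Online) Factorization Mechanisms}

A factorization mechanism~\cite{LMH15,ENU20} writes $Q=LR$ and releases $L(Rh+Z)$, where $Z$ is a spherical Gaussian. Let $\|L\|_{2\to\infty}$ be the largest Euclidean norm of a row of $L$, and $\|R\|_{1\to2}$ the largest Euclidean norm of a column of $R$. The error of the best such mechanism is governed by
\[
\gamma_2(Q)=\min\{\|L\|_{2\to\infty}\|R\|_{1\to2}: LR=Q\}.
\]
Nikolov, Tang, and Ullman~\cite{NTU26} showed that a good factorization can be built one query at a time.

\begin{definition}[Online Factorization~\cite{NTU26}]
On receiving the row $q_t$, an online factorization algorithm extends its current matrix $R_{t-1}$ by some new rows to a matrix $R_t$ with $\|R_t\|_{1\to2}\le1$, and outputs a row vector $\ell_t$ with $\ell_tR_t=q_t$. Its value on $Q$ is $\gamma=\max_t\|\ell_t\|_2$.
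\end{definition}

\begin{theorem}[{\cite[Theorem~1.5]{NTU26}}]\label{thm:ntu}
For each $c>0$, some online factorization algorithm has, on every $Q\in\R^{m\times N}$, value
\begin{equation}\label{eq:gamma}
\gamma=O\left(\gamma_2(Q)\,\log^{\frac12+c}\left(\frac{\gamma_2(Q)}{\|q_1\|_\infty}\right)\log^3N\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:ntu} is a statement about matrices alone. As in~\cite{NT26}, it serves only to bound $\gamma$, and our argument works with any online factorization algorithm.

Against an oblivious analyst, it is enough to answer $q_t$ with $\iprod{\ell_t}{R_th+Z}$. The error is then $\iprod{\ell_t}{Z}$, which is small when $\ell_t$ is independent of $Z$. An adaptive analyst, however, may learn $Z$ and steer $\ell_t$ towards it. Overcoming this was left open in~\cite{NTU26}.

\subsection*{Our Results}

The main theorem of Nikolov and Tang~\cite[Theorem~1.7, formal version in Section~5]{NT26} gives an $(\eps,\delta)$-differentially private mechanism that answers $m$ adaptive queries and, with probability at least $1-\beta$, has maximum error
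\begin{equation}\label{eq:NT}
O\left(\gamma\left[\frac{\log m\sqrt{\log(1/\delta)}+\sqrt{\log m}\,\log(1/\delta)}{\eps}+\frac{\log m}{\sqrt\eps}+\sqrt{\log m}\right]\log\frac{m\log m}{\beta}\right),
\end{equation}
where $\gamma$ is as in~\eqref{eq:gamma}. We prove the following, using a different mechanism.

\begin{theorem}[Main Upper Bound, Full Version in Section~\ref{sect:main}]\label{thm:main}
For all $m\ge1$, $\eps>0$, and $\delta,\beta\in(0,1)$, there is an $(\eps,\delta)$-differentially private mechanism whose answers $o_1,\ldots,o_m$ to adaptively chosen linear queries satisfy, with probability at least $1-\beta$,
\begin{equation}\label{eq:ours}
\max_{t\le m}|o_t-\iprod{q_t}{h}|
=O\left(\gamma\left[\frac{\log m\sqrt{\log(1/\delta)}}{\eps}+\frac{\log m}{\sqrt\eps}\right]\sqrt{\log m\,\log\frac m\beta}\right),
\end{equation}
where $\gamma$ is as in~\eqref{eq:gamma}.
\end{theorem}

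The bracket in~\eqref{eq:ours} keeps two of the four terms in the bracket in~\eqref{eq:NT}, and the last factor is at most $\log(m/\beta)$. So~\eqref{eq:ours} implies~\eqref{eq:NT} for all values of the parameters, and improves it when $\delta$ or $\beta$ is very small. Our mechanism is also noise-adding: the routine that generates the noise never reads the dataset. The lower bound in~\cite{NT26} is a separate result, which we do not revisit.

Here is the idea. Take independent noisy copies $y_j=Rh+Z_j$ for $j=1,\ldots,J$, with noise of standard deviation $\sigma$ in each coordinate. We compute all answers from these copies, so privacy is that of the Gaussian mechanism. Answering from $y_1$ fails once the analyst has learned $Z_1$. We therefore keep a perceptron $w_1$ that agrees with $y_1-y_2$, up to a tolerance $a$, in the direction of the current query. Answering from $y_1-w_1$ is almost the same as answering from $y_2$, but it exposes $Z_2$ only through the times and signs of the perceptron's updates. Enough updates will still give $Z_2$ away, so a second perceptron $w_2$ tracks $y_2-y_3$, and so on. We call each perceptron a \emph{layer}, and answer from
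\[
y_1-w_1-\cdots-w_{J-1}.
\]
An update is described by $O(\log m)$ bits. On the other hand, a perceptron that has made $k$ updates is so well aligned with its target that a fixed vector would achieve this only with probability $e^{-\Omega(ka^2/\sigma^2)}$. For $a$ of order $\sigma\sqrt{\log m}$, a union bound then shows that at most half of the updates in layers $j$ and higher take place above layer $j$. After $J=O(\log m)$ layers there are no updates left, so the last copy is accurate on every query.

The proof in~\cite{NT26} runs a fresh private test for every query in every layer, and must show that most of these tests cost no privacy. To do so, it moves directions between orthogonal subspaces, extends the target charging analysis of Cohen and Lyu~\cite{CL23} to adaptively chosen privacy parameters, and invokes the composition theorem of~\cite{WRRW23}. None of these steps is needed here. We also replace its detour through the Growing Matrix Problem by Gram--Schmidt orthogonalization.

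\subsection*{Related Works}

The closest work is~\cite{NT26}, which contains the only earlier proof of the theorem that we know of. We take two ideas from it: using an online factorization to pass to inner product queries, and using logarithmically many layers whose update counts decay geometrically. What we add is the choice of differences of independent Gaussian copies as the targets of the layers, and the counting argument for the decay.

The gap between offline, oblivious, and adaptive queries was studied by Bun, Steinke, and Ullman~\cite{BSU17}. Mistake-bounded learners have long been used for interactive query release~\cite{RR10,HR10,GRU12}. Our update rule is that of the Euclidean iterative database construction of Gupta, Roth, and Ullman~\cite{GRU12}, and Lemma~\ref{lem:perceptron} is the classical perceptron argument~\cite{Nov62}.

A union bound over short descriptions of an interaction is a standard tool in adaptive data analysis~\cite{DFH15,BH15}. In robust streaming it is called the computation paths method, and it appears there alongside the use of independent copies of a sketch~\cite{BJWY20}. Especially close in spirit is the estimator-corrector-learner framework of Gribelyuk et al.~\cite{GLW26} (see also~\cite{GLL26}), in which a sketch stays reliable because it is exposed only when a learner makes an update.

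\section{Preliminaries}

\subsection{Notational Conventions}
\begin{itemize}
\item We write $[k]=\{1,\ldots,k\}$, and $v(s)$ for coordinate $s$ of a vector $v$. Vectors of different lengths are padded with zeros.
\item Inside asymptotic notation, $\log x$ stands for $\max\{1,\ln x\}$.
\item We use the usual tail bound: a centered Gaussian $G$ with standard deviation at most $b\ge0$ satisfies $\Pr[G>\lambda b]\le e^{-\lambda^2/2}$ for all $\lambda\ge0$.
\end{itemize}

\subsection{Interactive Differential Privacy}

An adaptive analyst chooses $q_t$ as a function of its own random coins and of the answers $o_1,\ldots,o_{t-1}$. An interactive mechanism is $(\eps,\delta)$-differentially private if, for every such analyst, the map from $h$ to the transcript $(q_1,o_1,\ldots,q_m,o_m)$ is. As in~\cite{NT26}, the mechanism knows the horizon $m$. An analyst that stops early is treated as asking zero queries from then on.

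\subsection{The Gaussian Mechanism}

The next lemma is well known; see~\cite{ST22} for a sharp analysis of adaptive Gaussian queries. For completeness, Appendix~\ref{app} gives the usual proof.

\begin{lemma}[Gaussian mechanism]\label{lem:gauss}
Let $\eps,D>0$ and $\delta\in(0,1)$. Suppose that an algorithm accesses $h$ only through a fixed number of adaptively chosen linear queries, each answered with fresh $\mathcal N(0,\sigma^2)$ noise, and that the matrix $B$ of these queries always satisfies $\|B\|_{1\to2}\le D$. If
\[
\sigma\ge D\left(\frac{\sqrt{8\ln(1/\delta)}}{\eps}+\frac1{\sqrt\eps}\right),
\]
then the output of the algorithm is $(\eps,\delta)$-differentially private.
\end{lemma}

\section{A Triangular Form for Online Factorization Algorithms}

It is convenient to have exactly one new row per query, so that the noise lives in $\R^m$. That this is possible was shown in~\cite[Corollary~3.3]{NT26}. We give a direct proof.

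\begin{lemma}\label{lem:triangular}
Any online factorization algorithm can be converted, without changing the norms $\|\ell_t\|_2$, into one that appends exactly one row $r_t$ at each time $t$. In particular, $\ell_t\in\R^t$ and $q_t=\sum_{s\le t}\ell_t(s)\,r_s$.
\end{lemma}
\begin{proof}
Let $\tilde\ell_t$ and $\tilde R_t$ be the outputs of the given algorithm. Let $e_t$ be the component of $\tilde\ell_t$ orthogonal to $\tilde\ell_1,\ldots,\tilde\ell_{t-1}$, scaled to unit length unless it is zero. Set $r_t=e_t\tilde R_t$, and $\ell_t(s)=\iprod{\tilde\ell_t}{e_s}$ for $s\le t$. Then $\tilde\ell_t=\sum_{s\le t}\ell_t(s)e_s$ and $\|\ell_t\|_2=\|\tilde\ell_t\|_2$.

Since $e_s$ is supported on the row indices of $\tilde R_s$, and rows are only appended, we have $r_s=e_s\tilde R_t$ for all $t\ge s$. Hence $q_t=\tilde\ell_t\tilde R_t=\sum_{s\le t}\ell_t(s)r_s$. Finally, if $v$ is column $i$ of $\tilde R_t$, then Bessel's inequality gives $\sum_{s\le t}r_s(i)^2=\sum_{s\le t}\iprod{e_s}{v}^2\le\|v\|_2^2\le1$.
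\end{proof}

\section{Adaptive Private Query Release}

We first recall the perceptron. We then use it to build a noise generator whose outputs stay small against any adaptive adversary. The dataset enters only in the last subsection, where we add this noise to the true answers and check privacy.

\subsection{Tracking a Vector with a Perceptron}

A perceptron with target $\Delta\in\R^m$ and tolerance $a>0$ holds a vector $w$, initially $0$. It \emph{processes} a vector $\ell\neq0$ by setting $u=\ell/\|\ell\|_2$ and running the loop
\[
\textbf{while } |\iprod{u}{\Delta-w}|>a \textbf{ do }\quad w\gets w+s\,a\,u,\quad\text{where } s=\sign\iprod{u}{\Delta-w}.
\]
Each pass through the loop is an \emph{update}, with sign $s$. Processing $\ell=0$ does nothing. Right after $\ell$ is processed, we have
\begin{equation}\label{eq:track}
|\iprod{\ell}{\Delta-w}|\le a\|\ell\|_2 .
\end{equation}

\begin{lemma}[Perceptron inequality]\label{lem:perceptron}
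After a total of $k$ updates,
\[
ka^2\le\|\Delta\|_2^2\qquad\text{and}\qquad 2\iprod{w}{\Delta}\ge\|w\|_2^2+ka^2 .
\]
In particular, the loop always terminates.
\end{lemma}
\begin{proof}
An update lowers $\|\Delta-w\|_2^2$ by $2a|\iprod{u}{\Delta-w}|-a^2\ge a^2$. Thus $0\le\|\Delta-w\|_2^2\le\|\Delta\|_2^2-ka^2$. This is the first claim, and expanding the square gives the second.
\end{proof}

\subsection{Noise from Layered Perceptrons}

Algorithm~\ref{alg:noise} interacts with an adversary, which chooses each $\ell_t$ as an arbitrary function of its own coins and of the earlier outputs $\xi_1,\ldots,\xi_{t-1}$.

\begin{algorithm}[H]
\caption{$\mathsf{LayeredNoise}$}\label{alg:noise}
\begin{algorithmic}[1]
\Require Horizon $m$; number of copies $J$; parameters $\sigma,a>0$.
\State Draw $Z_1,\ldots,Z_J\sim\mathcal N(0,\sigma^2I_m)$ independently.
\State For each $j\in[J-1]$, start a perceptron $w_j$ with target $\Delta_j=Z_j-Z_{j+1}$ and tolerance $a$.\Comment{Layer $j$}
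\For{$t=1,\ldots,m$}
  \State Receive $\ell_t\in\R^m$, and let every layer process it.
  \State Output $\xi_t=\iprod{\ell_t}{Z_1-w_1-\cdots-w_{J-1}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis only, put $Z_{J+1}=0$ and add a layer $J$, that is, a perceptron $w_J$ with target $\Delta_J=Z_J-Z_{J+1}$. It processes every $\ell_t$, but has no effect on the outputs. Our aim is to show that it never updates. For $j\in[J]$, let $K_j$ be the total number of updates made by layers $j,j+1,\ldots,J$ over the whole interaction.

\begin{lemma}[Halving]\label{lem:halving}
Suppose that $p:=2mJe^{-a^2/(16\sigma^2)}\le\frac12$. Then, for every adversary and every $j\in[J-1]$,
\[
\Pr[K_{j+1}>K_j/2]\le2p .
\]
\end{lemma}
\begin{proof}
Condition on the adversary's coins and on $Z_1,\ldots,Z_j$. This fixes the targets $\Delta_1,\ldots,\Delta_{j-1}$, while $Z_{j+1},\ldots,Z_J$ remain independent $\mathcal N(0,\sigma^2I_m)$ vectors.

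Describe an update by the triple consisting of its time, its layer, and its sign. A \emph{record} is a finite sequence of triples from $[m]\times\{j,\ldots,J\}\times\{\pm1\}$, so there are at most $(2mJ)^k$ records of length $k$. The \emph{true record} lists the updates actually made by layers $j,\ldots,J$, and has length $K_j$.

For any record $H$, simulate the interaction with the adversary as follows. Run the layers below $j$ as usual, let the other layers make exactly the updates listed in $H$, and compute each $\xi_t$ as in the algorithm. Let $w_i(H)$ be the final value of $w_i$. The simulation never reads $Z_{j+1},\ldots,Z_J$, so under our conditioning each $w_i(H)$ is a fixed vector. If $H$ is the true record, then, by induction on $t$, the simulation coincides with the real interaction.

Fix a record $H$ of length $k\ge1$, and define
\[
W(H)=\Big(\sum_{i=j+1}^J\|w_i(H)\|_2^2\Big)^{1/2},\qquad
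G(H)=\sum_{i=j+1}^J\iprod{w_i(H)}{\Delta_i}.
\]
The variable $G(H)$ is a fixed linear function of $Z_{j+1},\ldots,Z_J$, so it is a centered Gaussian. It is the difference of $\sum_{i>j}\iprod{w_i(H)}{Z_i}$ and $\sum_{i>j}\iprod{w_i(H)}{Z_{i+1}}$, each of which has standard deviation at most $\sigma W(H)$. Its own standard deviation is therefore at most $2\sigma W(H)$. Call $H$ \emph{bad} if $G(H)>aW(H)\sqrt{k/2}$. By the Gaussian tail bound, this has probability at most $e^{-ka^2/(16\sigma^2)}$. Hence
\[
\Pr[\text{some record is bad}]\le\sum_{k\ge1}(2mJ)^ke^{-ka^2/(16\sigma^2)}=\sum_{k\ge1}p^k\le2p .
\]

Now suppose that $K_{j+1}>K_j/2$, and let $H$ be the true record, of length $k=K_j\ge1$. Summing the second inequality of Lemma~\ref{lem:perceptron} over the layers $i>j$, and then using the AM--GM inequality, we get
\[
G(H)\ge\frac{W(H)^2+K_{j+1}a^2}{2}>\frac{W(H)^2+ka^2/2}{2}\ge aW(H)\sqrt{k/2}.
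\]
So the true record is bad, and the lemma follows.
\end{proof}

\begin{theorem}[Accuracy of $\mathsf{LayeredNoise}$]\label{thm:noise}
Let $m\ge1$, $\sigma>0$, and $\beta\in(0,1)$, and set
\[
J=2\lceil\log_2m\rceil+3,\qquad a=4\sigma\sqrt{\ln(4mJ^2/\beta)} .
\]
Against every adversary, with probability at least $1-\beta$, Algorithm~\ref{alg:noise} satisfies $|\xi_t|\le Ja\|\ell_t\|_2$ for all $t\in[m]$.
\end{theorem}
\begin{proof}
The choice of $a$ makes $p=\beta/(2J)$. Each of the $mJ$ coordinates of $\Delta_1,\ldots,\Delta_J$ is a centered Gaussian with variance at most $2\sigma^2$. So all of them lie in $[-a,a]$, except with probability $2mJe^{-a^2/(4\sigma^2)}\le p$. In that case the first inequality of Lemma~\ref{lem:perceptron} allows each layer at most $m$ updates, and $K_1\le mJ$. Together with Lemma~\ref{lem:halving}, this shows that, except with probability $p+2p(J-1)\le\beta$,
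\[
K_J\le\frac{K_1}{2^{J-1}}\le\frac{mJ}{2^{J-1}}<1 .
\]
For the last step, write $d=\lceil\log_2m\rceil$, and multiply $m\le2^d$ by $J=2d+3<2^{d+2}$.

On this event layer $J$ never updates, so $w_J=0$ throughout. Since $Z_1=\Delta_1+\cdots+\Delta_J$, at every time $t$ we have
\[
\xi_t=\sum_{j=1}^J\iprod{\ell_t}{\Delta_j-w_j}.
\]
By~\eqref{eq:track}, each term is at most $a\|\ell_t\|_2$ in absolute value.
\end{proof}

\subsection{The Main Algorithm}\label{sect:main}

The mechanism feeds the left factors of an online factorization to $\mathsf{LayeredNoise}$, and adds the result to the true answer.

\begin{algorithm}[H]
\caption{Adaptive Query Release}\label{alg:main}
\begin{algorithmic}[1]
\Require Private histogram $h\in\R^N$; horizon $m$; parameters $J,\sigma,a$.
\State Start an online factorization algorithm in the form given by Lemma~\ref{lem:triangular}.
\State Start $\mathsf{LayeredNoise}$ with parameters $m,J,\sigma,a$.
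\For{$t=1,\ldots,m$}
  \State Receive $q_t$, and pass it to the factorization algorithm to obtain $r_t$ and $\ell_t$.
  \State Pass $\ell_t$ to $\mathsf{LayeredNoise}$ to obtain $\xi_t$.
  \State Release $o_t=\iprod{q_t}{h}+\xi_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{mainformal}[Main Upper Bound, Formal]
Let $m\ge1$, $\eps>0$, and $\delta,\beta\in(0,1)$, and set
\[
J=2\lceil\log_2m\rceil+3,\qquad
\sigma=\sqrt J\left(\frac{\sqrt{8\ln(1/\delta)}}{\eps}+\frac1{\sqrt\eps}\right),\qquad
a=4\sigma\sqrt{\ln\frac{4mJ^2}{\beta}} .
\]
Then Algorithm~\ref{alg:main} is $(\eps,\delta)$-differentially private against adaptive analysts. For every $h\in\R^N$ and every adaptive analyst, with probability at least $1-\beta$,
\[
\max_{t\le m}|o_t-\iprod{q_t}{h}|\le
4\gamma\,J^{3/2}\left(\frac{\sqrt{8\ln(1/\delta)}}{\eps}+\frac1{\sqrt\eps}\right)\sqrt{\ln\frac{4mJ^2}{\beta}},
\]
where $\gamma$ is the value of the factorization algorithm on the matrix $Q$ of queries that were asked. With the algorithm of Theorem~\ref{thm:ntu}, this gives~\eqref{eq:ours}, and hence~\eqref{eq:NT}.
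\end{mainformal}
\begin{proof}
We start with privacy. Consider a procedure that, at time $t$, submits the row $r_t$ to the Gaussian mechanism $J$ times, and receives
\[
y_j(t)=\iprod{r_t}{h}+Z_j(t),\qquad j\in[J].
\]
The matrix of all its queries consists of $J$ copies of each row of $R_m$, so its columns have norm at most $\sqrt J$. We claim that the procedure can produce the outputs of Algorithm~\ref{alg:main} with no other access to $h$. The vectors $\ell_1,\ldots,\ell_t$ are supported on $[t]$. Up to time $t$, a layer $j<J$ therefore reads its target only in coordinates $s\le t$, and there $\Delta_j(s)=y_j(s)-y_{j+1}(s)$ is known. So the procedure can maintain $w_1,\ldots,w_{J-1}$. Since $q_t=\sum_{s\le t}\ell_t(s)r_s$, it can also compute
\[
o_t=\sum_{s\le t}\ell_t(s)\,y_1(s)-\iprod{\ell_t}{w_1+\cdots+w_{J-1}} .
\]
Applying Lemma~\ref{lem:gauss} with $D=\sqrt J$ to the procedure and the analyst together shows that the transcript is $(\eps,\delta)$-differentially private.

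For accuracy, fix $h$. The analyst, the factorization algorithm, and the addition of $\iprod{q_t}{h}$ to $\xi_t$ together form an adversary for Algorithm~\ref{alg:noise}. By Theorem~\ref{thm:noise}, with probability at least $1-\beta$ we have $|o_t-\iprod{q_t}{h}|=|\xi_t|\le Ja\|\ell_t\|_2\le Ja\gamma$ for all $t$. Substituting the values of $a$ and $\sigma$ gives the stated bound.
\end{proof}

\section*{Acknowledgments and AI Use Statement}

The theorem reproved here is due to Nikolov and Tang. The use of layers also comes from their paper, which credits that suggestion to the model GPT6-Astra. The present proof was found and written by an AI system.

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Fix neighbors $h,h'$. By averaging, we may also fix the coins of the algorithm, so that its output is a function of the sequence of noisy answers. Put $\rho=D^2/\sigma^2$. The assumption on $\sigma$ gives $\rho\le\eps$ and $\rho\le\eps^2/(8\ln(1/\delta))$.

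On input $h$, write the answer to the $i$-th query $b_i$ as $\iprod{b_i}{h}+\sigma g_i$, where the $g_i$ are independent standard Gaussians. Let $c_i=\iprod{b_i}{h-h'}/\sigma$. Then $c_i$ is determined by $g_1,\ldots,g_{i-1}$, and $\sum_ic_i^2=\|B(h-h')\|_2^2/\sigma^2\le\rho$ always holds. At the observed answers, the logarithm of the ratio of their densities under $h$ and under $h'$ is
\[
\Lambda=\sum_i\frac{(g_i+c_i)^2-g_i^2}{2}\le\sum_ic_ig_i+\frac\eps2 .
\]
Integrating out the $g_i$ from last to first gives $\E\exp\big(\lambda\sum_ic_ig_i-\frac{\lambda^2}{2}\sum_ic_i^2\big)=1$ for every $\lambda$, and so $\E\exp(\lambda\sum_ic_ig_i)\le e^{\lambda^2\rho/2}$. Markov's inequality with $\lambda=\eps/(2\rho)$ yields
\[
\Pr\nolimits_h[\Lambda>\eps]\le\Pr\nolimits_h\Big[\sum_ic_ig_i>\frac\eps2\Big]\le e^{-\eps^2/(8\rho)}\le\delta .
\]
Thus every set $S$ of answer sequences satisfies $\Pr_h[S]\le\Pr_h[S\text{ and }\Lambda\le\eps]+\delta\le e^\eps\Pr_{h'}[S]+\delta$.
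\end{proof}

\end{document}
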